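# Convergence and Exact Rate of the Fraction Function Fixed Point Algorithm on Fine DOA Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang et al. proposed a fixed point algorithm that minimizes the fraction function $|x|/\sqrt{|x|^2+p}$ for single snapshot DOA estimation on fine grids. We ask where this algorithm converges and how its speed depends on the grid. First, for every consistent real system and every $p>0$, the iterates from almost every start converge linearly to a strict local minimizer. The exact decay factor of each vanishing entry is given by the lexicographically smallest dual certificate. Second, for a uniform linear array and noiseless on-grid sources, the factor at the true solution has a limit under grid refinement. When this limit is below one, the true solution attracts a neighborhood whose size does not depend on the grid. Finally, we show that the initial phase does depend on the grid. On $n$ points with gaps $O(1/n)$, and from initial weights of comparable size, all entries remain $O(n^{-1/3})$ for at least $cn^{2/3}$ iterations.

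## 1. Introduction

Sparse recovery estimates directions of arrival (DOA) from one snapshot by placing a grid on the angle range and seeking a sparse solution of $Ax=y$. Wang et al. [1] consider the model

$$\min\ \sum_i g_p(x_i)\quad\text{s.t. }Ax=y,\qquad g_p(x)=\frac{|x|}{\sqrt{|x|^2+p}},\tag{1}$$

and solve it by the iteration $x^{k+1}=T(x^k)$, where

$$T(x)=WA^*(AWA^*)^\dagger y,\qquad W=\operatorname{diag}\gamma(x_i),\qquad \gamma(x)=|x|\left(1+|x|^2/p\right)^{3/2}.\tag{2}$$

Their weight matrix is $\sqrt p\,W$, which gives the same iteration. Their motivation is that coherence and RIP guarantees are lost when the grid is refined. It is natural to put the same test to their algorithm: does it remove the spurious grid entries, and does its speed survive refinement?

### 1.1. The Problems Left by Existing Analyses

The convergence statement in [1] is that the objective decreases and that the limit is a fixed point. However, every solution supported on independent columns is a fixed point. For $A=(1,1)$, so is the local maximizer $(y/2,y/2)$.

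Iteration (2) belongs to the FOCUSS family [2, 3]. For $\ell_q$ penalties with $q<1$, the slope at zero is infinite, which forces small entries to vanish superlinearly. The fraction function has finite slope, so a small entry may either grow or decay.

For smoothed $\ell_1$ reweighting, upper bounds on the linear rate are known under a null space property [4–6], whose constants degenerate as neighboring columns become parallel. Convergence from almost every start for the unsmoothed $\ell_1$ iteration was conjectured in [7]. For model (1), saddle points must be excluded as well. The usual theorems on saddle points [8, 9] need an iteration map that is smooth near the saddle, whereas $T$ is generally not smooth at sparse points.

### 1.2. Main Contributions

1. For real data, with no further assumption on $A$, $y$ or $p$, almost every start leads to a strict local minimizer of (1) (Theorem 2).
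2. If the iterates converge and no entry becomes exactly zero, we find the exact decay factor of every spurious entry, for real or complex data (Theorem 1).
3. For a uniform linear array and noiseless on-grid sources, the factor at the true solution tends to the value of an extremal problem for trigonometric polynomials. If this value is below one, there is a basin of attraction independent of the grid (Theorem 3). For well separated sources of smallest modulus $a$, the value is $(p/(p+a^2))^{3/2}$.
4. From comparable initial weights, the number of iterations nevertheless grows at least like $n^{2/3}$ on grids with gaps $O(1/n)$ (Theorem 4).

The main observation is that the spurious entries run a perturbed form of Lawson's algorithm for Chebyshev approximation [10, 11]. Section 2 treats general matrices, and Section 3 treats grid refinement.

### 1.3. Symbols

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\langle u,v\rangle=\sum\bar u_iv_i$. We take $A\in\mathbb F^{m\times n}$ of rank $m$ and $y\ne0$; redundant rows can always be deleted. A vector is *feasible* if $Ax=y$. It is *basic* if, in addition, its support indexes independent columns. We write $\mathcal R=\operatorname{range}A^*$ and

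$$\phi(r)=\sqrt p\,g_p(r),\qquad G(x)=\sum_i\phi(|x_i|),\qquad \psi(x)=\frac{x}{\gamma(x)}=\operatorname{sgn}(x)\,\phi'(|x|)\quad(x\ne0).$$

For a point $x^*$, let $S$ be its support and $Z$ the complement of $S$. Its *certificates* form the set

$$\mathcal Q(x^*)=\{q\in\mathcal R:\ q_i=\psi(x_i^*)\text{ for }i\in S\},\qquad\text{and}\qquad \rho(x^*)=\min_{q\in\mathcal Q(x^*)}\|q_Z\|_\infty.$$

The *strict Chebyshev point* of an affine subspace is the point whose moduli, arranged in decreasing order, are lexicographically smallest [12]. The letters $c,C$ denote positive constants.

## 2. DOA Model and Convergence Analysis

### 2.1. Data Model

Consider a uniform linear array with $M=N+1\ge2$ sensors, spacing $d$ and wavelength $\lambda$. An angle $\theta$ corresponds to $t=2\pi d\sin\theta/\lambda$ on the circle $\mathbb R/2\pi\mathbb Z$. The grid consists of distinct points $t_1,\dots,t_n$.

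- For complex amplitudes, $A=(e^{-\mathrm ilt_j})_{0\le l\le N}$ and $m=N+1$. Let $\mathcal T$ be the span of $1,e^{\mathrm it},\dots,e^{\mathrm iNt}$.
- For real amplitudes, as in [1], we separate real and imaginary parts, so $m=2N+1$. Let $\mathcal T$ be the real trigonometric polynomials of degree at most $N$.

We assume $n>m$. In both cases any $m$ columns are independent, and $\mathcal R$ consists of the samples of the elements of $\mathcal T$. The rest of this section holds for any $A$.

The start $x^0$ has no zero entry, so $x^k$ is feasible for $k\ge1$. Put $w_i^k=\gamma(x_i^k)$. Then $x^{k+1}$ minimizes $\sum_{w_i^k>0}|z_i|^2/w_i^k$ over the feasible $z$ supported in the support of $x^k$.

We call the orbit *regular* if no iterate has a zero entry. In that case

$$x_i^{k+1}=w_i^kq_i^k,\qquad q^k\in\mathcal R.\tag{3}$$

Supports can only shrink, so every orbit is eventually regular for a submatrix of $A$.

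### 2.2. Exact Decay of the Spurious Entries

The first lemma is classical [13, 14].

**Lemma 1.** *For an invertible $m\times m$ submatrix $A_B$, let $v^B$ be the feasible vector supported in $B$, and let $w^B=\prod_{i\in B}w_i$. For $w>0$,*

$$X(w):=WA^*(AWA^*)^{-1}y=\frac{\sum_B|\det A_B|^2w^Bv^B}{\sum_B|\det A_B|^2w^B}.\tag{4}$$

*Hence $X$ is bounded. Moreover, the orthogonal projectors onto a fixed subspace, taken over all diagonal inner products, are uniformly bounded.*

*Proof.* Expand $\det((A+tye_j^T)WA^*)=\det(AWA^*)(1+tX_j)$ by the Cauchy–Binet formula and compare the coefficients of $t$. The projector onto $\ker A$ for the inner product $\sum\bar u_iv_i/w_i$ is

$$P_w=I-WA^*(AWA^*)^{-1}A,$$

which is bounded by (4). Every subspace is a kernel. ∎

**Lemma 2.** *Along a regular orbit, $G(x^k)$ is nonincreasing for $k\ge1$. If $\mathbb F=\mathbb R$, the orbit converges, and its limit lies in a finite set depending only on $A,y,p$.*

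*Proof.* The function $u\mapsto\phi(\sqrt u)$ is concave, with derivative $1/(2\gamma(\sqrt u))$. Together with the minimizing property of $x^{k+1}$, this gives

$$G(x^{k+1})-G(x^k)\le\frac12\sum_i\frac{|x_i^{k+1}|^2-|x_i^k|^2}{w_i^k}=-\frac12\sum_i\frac{|x_i^{k+1}-x_i^k|^2}{w_i^k}.$$

The orbit is bounded by Lemma 1, so $x^{k+1}-x^k\to0$. By (3), every limit point then has a certificate.

If two real feasible points $x,x'$ with the same sign pattern have certificates, then

$$\sum_{x_i\ne0}(\psi(x_i)-\psi(x_i'))(x_i-x_i')=0.$$

Since $\psi$ is strictly decreasing on each half-line, $x=x'$. The set of limit points is therefore finite. It is also connected, so it is a single point. ∎

The next lemma is the main tool. It needs no Haar condition, and it allows errors that are not summable. Its use of finitely many critical values follows a standard idea for perturbed dynamical systems [15].

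**Lemma 3.** *Let $I$ be a finite set, $V$ a subspace of $\mathbb F^I$, and $b^k\to b$. Let $w^k>0$, let $q^k$ minimize $\sum_iw_i^k|q_i|^2$ over $b^k+V$, and suppose that*

$$w_i^{k+1}=(1+o(1))\,w_i^k|q_i^k|\qquad(i\in I).$$

*Then $q^k$ converges to the unique strict Chebyshev point of $b+V$.*

*Proof.* The sequence $q^k$ is bounded by Lemma 1, and $W_kq^k\perp V$. We use two observations.

*Freezing.* For $H\subset I$, fix a linear right inverse of the restriction map $V\to V|_H$. It shows that a vector of $V$ which is $o(1)$ on $H$ is within $o(1)$ of a vector of $V$ vanishing on $H$. It also shows that if $q_H^k$ converges, the other coordinates satisfy the hypotheses of the lemma, with $b+V$ replaced by its slice $q_H=\lim q_H^k$.

*Rigidity.* Let $q\in b+V$, and let $\mu$ be a probability vector with support $U$ disjoint from $H$. Suppose that $|q_i|=s$ on $U$, and that $\sum\mu_i\bar q_iv_i=0$ for all $v\in V$ vanishing on $H$. Every $q'\in b+V$ with $q'_H=q_H$ then satisfies

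$$\sum\mu_i|q_i'|^2=s^2+\sum\mu_i|q_i'-q_i|^2.$$

So $\|q'_U\|_\infty\le s$ forces $q'_U=q_U$. In particular, $s$ and $q_U$ are determined by $(H,q_H,U)$.

*Step 1: if $\sum_iw_i^k$ decays faster than every exponential, then $q^k\to0$.*

If $b\in V$, Lemma 1 gives $\|q^k\|\le C\|b^k-b\|\to0$. Suppose that $b\notin V$. Let $\hat q^k$ be the minimizer over $b+V$ with weights $w^k$, and let $E_k>0$ be the minimum.

The vector $W_k\hat q^k/E_k$ is the weighted minimum norm solution of $z\perp V$, $\langle z,b\rangle=1$. It is therefore bounded, by Lemma 1. Hence

$$\langle W_kq^k,b\rangle=\langle q^k,W_k\hat q^k\rangle=\langle b^k,W_k\hat q^k\rangle=(1+o(1))E_k.$$

Define $\theta_k=\min_{q\in b+V}\max_{q_i\ne0}w_i^k$. No point of $b+V$ vanishes on $\{i:w_i^k\ge\theta_k\}$, and there are finitely many index sets, so $E_k\ge c\theta_k$.

On the left side of the last display, $b$ can be replaced by any point of $b+V$. Choose one attaining $\theta_{k+1}$ from a fixed finite list containing one point for each possible support. This bounds the modulus of the left side by $C\theta_{k+1}$. Thus $\theta_{k+1}\ge c\theta_k$ for large $k$, which contradicts the assumed decay.

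*Step 2: $q^k$ converges.*

Let $w_{(r)}^k$ be the $r$th largest weight. Along a subsequence of times, call an index $i$ *$r$-heavy* if $w_i^k/w_{(r)}^k$ is bounded away from zero. Say that $i$ is *at level $r$* if this ratio is also bounded above. Consider the following statement.

$(P_r)$ There are $\sigma_r>0$ and a finite set $F_r\subset\mathbb F\setminus\{0\}$ such that, along every subsequence:

- each $r$-heavy index satisfies $q_i^{k+1}-q_i^k\to0$ and $\operatorname{dist}(q_i^k,F_r)\to0$;
- each index at level $r$ satisfies $|q_i^k|\to\sigma_r$.

Statement $(P_{|I|})$ implies convergence. We assume $(P_r)$ with $0\le r<|I|$, where $(P_0)$ is empty, and prove that either $(P_{r+1})$ holds or $q^k$ converges.

Let $H_k$ consist of $r$ indices of largest weight, and let $L_k=I\setminus H_k$. With sums over $L_k$ and $i\in L_k$, put

$$\Sigma_k=\sum w_i^k,\qquad \mu_i=\frac{w_i^k}{\Sigma_k},\qquad s_k=\sum\mu_i|q_i^k|,\qquad \nu_i=\frac{\mu_i|q_i^k|}{s_k}.$$

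Suppose that $i$ leaves $H_k$ and $j$ enters it at the next step. Then $w_j^k\le w_{(r)}^k\le w_i^k$ and $w_j^{k+1}\ge w_i^{k+1}$, while $|q_i^k|\ge c$ and $|q_j^k|\le C$. So both indices are at level $r$. By $(P_r)$, the moduli of their $q$-entries at times $k$ and $k+1$ are all $\sigma_r+o(1)$. Consequently $w_i^{k+1}/w_j^{k+1}\to1$. Such exchanges are therefore negligible, and

$$\Sigma_{k+1}=(1+o(1))\Sigma_ks_k,\qquad s_{k+1}=\sum\nu_i|q_i^{k+1}|+o(1).\tag{5}$$

By $(P_r)$ and freezing, $q^{k+1}-q^k$ is within $o(1)$ of a vector of $V$ vanishing on $H_k$. Put $e_i=\operatorname{sgn}q_i^k$. The relation $W_kq^k\perp V$ gives $\sum\nu_i\bar e_i(q_i^{k+1}-q_i^k)=o(1)$. Combining this with (5), we obtain

$$s_{k+1}=s_k+\mathcal D_k/s_k+\mathcal D_k'+o(1),\tag{6}$$

where

$$\mathcal D_k=\sum\mu_i(|q_i^k|-s_k)^2\ge0,\qquad \mathcal D_k'=\sum\nu_i\left(|q_i^{k+1}|-\operatorname{Re}\bar e_iq_i^{k+1}\right)\ge0.$$

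Take any subsequence on which $\mathcal D_k\to0$, $H_k=H$, and $q^k,\mu,s_k$ converge. The limit satisfies the hypotheses of rigidity, with $q_H\in F_r^H$. Hence only finitely many limits of $s_k$ arise in this way. The same is true of the limits of those $q_i^k$ for which $\mu_i$ has a positive limit.

If $s_k$ did not converge, we could choose $s$ strictly between its lower and upper limits and outside this finite set. There would be infinitely many $k$ with $s_k\ge s>s_{k+1}$. Along them, (6) gives $\mathcal D_k\to0$ and $s_k\to s$, a contradiction. Thus $s_k\to\sigma$ for some $\sigma\ge0$, and (6) gives $\mathcal D_k,\mathcal D_k'\to0$.

Suppose that $\sigma>0$. For an $(r+1)$-heavy index in $L_k$, the number $\mu_i$ is bounded away from zero. So $|q_i^k|\to\sigma$, and $q_i^k$ approaches a finite set of nonzero numbers. If an index of $H_k$ is at level $r+1$, then levels $r$ and $r+1$ coincide along that subsequence, and $\sigma_r=\sigma$. This proves all of $(P_{r+1})$ except that $q_i^{k+1}-q_i^k\to0$ for $(r+1)$-heavy $i\in L_k$.

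For such an index, $\nu_i$ is bounded away from zero. By (5), it is at level $r+1$ at time $k+1$, so $|q_i^{k+1}|\to\sigma$. Then $\mathcal D_k'\to0$ gives $q_i^{k+1}-q_i^k\to0$, as required.

Suppose instead that $\sigma=0$. An exchange at a large time $k$ would force $s_k\ge c$, so $H_k$ is eventually a fixed set $H$. By $(P_r)$, $q_H^k$ converges. By (5), $\Sigma_{k+1}/\Sigma_k\to0$. After freezing $H$, Step 1 shows that the other coordinates tend to zero.

*Step 3: identification of the limit $q^*$.*

We use induction on $|I|$. Let $\tau=\|q^*\|_\infty$; the case $\tau=0$ is clear. Weights with $|q_i^*|<\tau$ are exponentially smaller than the largest weight. So any limit of the normalized weights is supported on a nonempty set $U$ where $|q_i^*|=\tau$.

Suppose that $q'\in b+V$ is lexicographically no larger than $q^*$. Then $\|q'\|_\infty\le\tau$, and rigidity with $H=\emptyset$ gives $q'_U=q_U^*$. Deleting these common entries preserves the lexicographic comparison. Freezing $U$ and applying the induction hypothesis gives $q'=q^*$. ∎

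**Theorem 1.** *Let a regular orbit converge to $x^*$; convergence is automatic if $\mathbb F=\mathbb R$. Let $q^*$ be the certificate whose restriction to $Z$ is the strict Chebyshev point of $\mathcal Q(x^*)|_Z$. Then $q^k\to q^*$, $\rho(x^*)\le1$, and*

$$\lim_{k\to\infty}\frac{x_i^{k+1}}{|x_i^k|}=q_i^*\qquad(i\in Z).\tag{7}$$

*If the columns of $A_S$ are independent, then $\|x^k-x^*\|^{1/k}\to\rho(x^*)$.*

*Proof.* By (3), $q_i^k\to\psi(x_i^*)$ for $i\in S$. If $v\in\mathcal R$ and $v_S=0$, then $\langle x^{k+1},v\rangle=\langle x^*,v\rangle=0$, that is,

$$\sum_{i\in Z}w_i^k\,\overline{q_i^k}\,v_i=0.$$

So $q_Z^k$ minimizes $\sum_Zw_i^k|q_i|^2$ over $\{q\in\mathcal R:q_S=q_S^k\}$. These affine spaces are parallel and converge to $\mathcal Q(x^*)$.

Since $\gamma(x)/|x|\to1$ at zero, $w_i^{k+1}=(1+o(1))w_i^k|q_i^k|$ on $Z$. Lemma 3 gives $q^k\to q^*$, and (7) follows. As $x_Z^k\to0$, we have $\rho(x^*)=\|q_Z^*\|_\infty\le1$.

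Finally, independence of the columns of $A_S$ gives $\|x_Z^k\|\le\|x^k-x^*\|\le C\|x_Z^k\|$. ∎

### 2.3. Convergence to a Strict Local Minimizer

In this subsection $\mathbb F=\mathbb R$. We first show that accidental zeros are exceptional. Let $J$ be the union of the supports of the basic solutions, and let $\mathcal F$ be the set of feasible vectors supported in $J$. Null sets in $\mathcal F$ refer to its own Lebesgue measure.

**Lemma 4.** *The space $\ker A$ is the direct sum of its parts supported in $J$ and in $J^c$. Under each of the maps $T:\mathbb R^n\to\mathcal F$ and $T:\mathcal F\to\mathcal F$, defined almost everywhere, preimages of null sets are null. In particular, for almost every $x^0$, all $x^k$ with $k\ge1$ have support exactly $J$.*

*Proof.* By (4), $X(w)$ lies in the affine hull of the basic solutions. For $j\in J$, the numerator of $X_j$ is a nonzero polynomial. So for almost every $w$, the vector $q=W^{-1}X(w)$ has support $J$.

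Differentiation gives $dX=P_w\operatorname{diag}(q)\,dw$, whose image is $P_w\mathbb R^J$. This image contains $\ker A\cap\mathbb R^J$, because $P_w$ fixes $\ker A$. It is also contained in that space, because $X$ takes values in $\mathcal F$. Hence the basic solutions affinely span $\mathcal F$, and $X$ is almost everywhere a submersion into $\mathcal F$. This settles the first map.

The projector $P_w$ preserves $\mathbb R^J$ and is self-adjoint for a diagonal inner product. So it preserves $\mathbb R^{J^c}$ too, and $\ker A$ splits as stated.

For the second map, replace $A$ by $A_J$ and assume $\dim\mathcal F>0$. Let $\mathcal C$ be a component of $\mathcal F$ minus the coordinate hyperplanes, with signs $\varepsilon_i$. The map $T$ is analytic and semialgebraic on $\mathcal C$. It suffices to show that its Jacobian determinant is not identically zero there.

*Claim: an affine function $\ell$ that vanishes on $T(\mathcal C)$ vanishes on $\mathcal F$.*

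Take $x\in\mathcal C$ and a basic solution $v$. Put

$$x(t)=v+t(x-v),\qquad w_i(t)=\varepsilon_ix_i(t)\left(1+x_i(t)^2/p\right)^{3/2}.$$

By (4), the analytic function $\sum_B(\det A_B)^2w(t)^B\ell(v^B)$ vanishes near $t=1$, and hence on $\mathbb R$.

As $t\to0$, $w_i(t)$ has a nonzero limit on the support of $v$, and $w_i(t)\sim t|x_i|$ elsewhere. The monomials $w(t)^B$ of lowest order are those with $B\supset\operatorname{supp}v$. Their leading coefficients have one sign, and $v^B=v$ for all of them. So $\ell(v)=0$. Since the basic solutions span $\mathcal F$, the claim follows.

Now suppose that the Jacobian determinant vanishes identically. Let $O\subset\mathcal C$ be the open set where the rank of $dT$ is maximal. For $z\in T(O)$, the fiber over $z$ is semialgebraic of positive dimension. It therefore contains a nonconstant analytic arc $x(t)$ with algebraic coordinates [16]. Along this arc, $(z_i/\gamma(x_i))_i\in\mathcal R$ and $\dot x\in\ker A$, so

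$$\sum_iz_i\,\frac{dx_i}{\gamma(x_i)}=0.$$

Put $r_i=(1+x_i^2/p)^{1/2}$ and $u_i=(r_i-1)/(r_i+1)$. Direct calculation gives

$$\frac{du_i}{u_i}=\frac{2\,dx_i}{x_ir_i},\qquad \frac{dx_i}{\gamma(x_i)}=\varepsilon_i\left(\frac{du_i}{2u_i}+d\frac1{r_i}\right).\tag{8}$$

We use the residue argument behind the Ostrowski–Kolchin theorem [17]. The functions $x_i,r_i$ extend meromorphically to one compact Riemann surface. Taking the residue at a point $P$ gives $\langle\nu_P,z\rangle=0$, where

$$\nu_P=(\varepsilon_i\operatorname{ord}_Pu_i)_i\in\mathbb Z^n.$$

Suppose that every $\nu_P$ lies in $\mathcal R$. Then, for each real $\xi\in\ker A$, the function $\sum\varepsilon_i\xi_i\log|u_i|$ is harmonic on the whole surface, and hence constant. By (8), $\sum\xi_i\dot x_i/(|x_i|r_i)=0$ along the arc. This is impossible for $\xi=\dot x(t_0)\ne0$ at $t=t_0$.

Thus $O$ is covered by the countably many sets $\{x:\langle\nu,T(x)\rangle=0\}$ with $\nu\in\mathbb Z^n\setminus\mathcal R$. By the claim, each is the zero set of a nonzero analytic function, and so is null. This contradiction proves the assertion about the second map.

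The last statement follows by pulling back the coordinate hyperplanes of $\mathcal F$. ∎

Next we exclude limits with dependent columns. Since $T$ need not be differentiable there, we compare two orbits directly.

**Lemma 5.** *Assume $J=\{1,\dots,n\}$. If the columns of $A_S$ are dependent, the points of $\mathcal F$ whose orbits are regular and converge to $x^*$ form a null set.*

*Proof.* We may assume that such an orbit exists. Let $q^*$ be as in Theorem 1; it depends only on $x^*$. Put

$$d_i=|q_i^*|\le1\quad(i\in Z),\qquad d_i=\psi(x_i^*)\gamma'(x_i^*)=1+\frac{3(x_i^*)^2}{p+(x_i^*)^2}\quad(i\in S).$$

For small $\eta>0$, let $E$ be the set of feasible starts whose orbits are regular, converge to $x^*$, and satisfy the following for all $k\ge0$:

- $\|x^k-x^*\|\le\eta$ and $\|q^k-q^*\|\le\eta$;
- $\operatorname{sgn}x_i^k=\operatorname{sgn}q_i^*$ whenever $i\in Z$ and $q_i^*\ne0$;
- $w_i^k\le\eta w_j^k$ whenever $i\in Z$ and $d_i<d_j$.

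By Theorem 1, every regular orbit converging to $x^*$ enters $E$. By Lemma 4, it suffices to show that $E$ is null for some $\eta$. The constants below do not depend on $\eta$.

Take two orbits starting in $E$, and put $\delta^k=x^k-\tilde x^k\in\ker A$. We have

$$\delta^{k+1}=W_k(q^k-\tilde q^k)+(W_k-\tilde W_k)\tilde q^k.$$

The projector $P=P_{w^k}$ fixes $\ker A$ and annihilates $W_k\mathcal R$. Applying it gives

$$\delta^{k+1}=PD_k\delta^k,\qquad D_k=\operatorname{diag}(d_i+O(\eta)).\tag{9}$$

Here the diagonal entries are $\tilde q_i^k$ times difference quotients of $\gamma$. The sign condition gives their estimate on $Z$.

Divide $Z$ into classes $Z_1,Z_2,\dots$ on which $d_i$ takes the values $\tau_1<\tau_2<\cdots\le1$. Since $W_k^{-1}P$ is symmetric and $P$ is bounded,

$$|P_{ij}|\le C\min(1,w_i^k/w_j^k).$$

Also $\delta^{k+1}-\tau_l\delta^k=P(D_k-\tau_lI)\delta^k$. Therefore

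$$\|\delta^{k+1}_{Z_l}\|\le\|\delta^k_{Z_l}\|+C\sum_{l'<l}\|\delta^k_{Z_{l'}}\|+C\eta\|\delta^k\|.$$

Fix $1<\mu_1<\mu_2<\mu:=\min_Sd_i$. Let $\beta(\delta)=\sum_lc_l\|\delta_{Z_l}\|$, where the positive numbers $c_l$ decrease sufficiently fast. Then

$$\beta(\delta^{k+1})\le\mu_1\beta(\delta^k)+C\eta\|\delta^k\|.\tag{10}$$

On $\mathbb R^S$, use the inner product $\sum u_iv_i/\gamma(x_i^*)$. Let $\Pi$ be the orthogonal projector onto $\ker A_S$, and let $\alpha(\delta)$ be the norm of $\Pi\delta_S$ in this inner product. For $\delta\in\ker A$, the equation $A_S\delta_S=-A_Z\delta_Z$ gives

$$\|\delta_S-\Pi\delta_S\|\le C\beta(\delta),\qquad\text{and so}\qquad\|\delta\|\le C(\alpha(\delta)+\beta(\delta)).$$

The vector $e=\Pi\delta_S^k$, extended by zero, is fixed by $P$. Hence (9) gives

$$\sum_Se_i\delta_i^{k+1}/w_i^k=\sum_Se_i(D_k\delta^k)_i/w_i^k.$$

Since $w_i^k=\gamma(x_i^*)+O(\eta)$ on $S$ and $\|\delta^{k+1}\|\le C\|\delta^k\|$, it follows that

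$$\alpha(\delta^{k+1})\ge\mu\,\alpha(\delta^k)-C\beta(\delta^k)-C\eta\|\delta^k\|.\tag{11}$$

Choose $L$ large and then $\eta$ small. By (10) and (11), the inequality $\alpha(\delta^k)>L\beta(\delta^k)$ implies

$$\alpha(\delta^{k+1})\ge\mu_2\alpha(\delta^k)>L\beta(\delta^{k+1}).$$

It would then hold forever and force $\delta^k$ to be unbounded. So $\alpha(\delta^0)\le L\beta(\delta^0)$, and any two points of $E$ satisfy $\|x-\tilde x\|\le C\|x_Z-\tilde x_Z\|$.

Thus $E$ is a Lipschitz image of a subset of $\mathcal F|_Z$. This space has dimension $\dim\mathcal F-\dim\ker A_S<\dim\mathcal F$, so $E$ is null. ∎

**Theorem 2.** *Let $A$ and $y$ be real, and let $p>0$. For almost every $x^0\in\mathbb R^n$, iteration (2) converges to a strict local minimizer $x^*$ of (1). The columns of $A_S$ are independent, and*

$$\lim_{k\to\infty}\|x^k-x^*\|^{1/k}=\rho(x^*)<1.$$

*Moreover, (7) holds for $i\in J\setminus S$, while the entries outside $J$ vanish from the first step on.*

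*Proof.* By Lemma 4, almost every orbit is regular for $A_J$. The splitting of $\ker A$ also splits $\mathcal R$, so passing to $A_J$ changes neither $\rho(x^*)$ nor $q_J^*$. By Lemmas 2 and 5, almost every orbit converges to a basic solution. Theorem 1 gives the rates and $\rho(x^*)\le1$.

For feasible $x$, we have $\langle q^*,x-x^*\rangle=0$. Therefore

$$G(x)-G(x^*)=\sum_{i\in S}\left[\phi(|x_i|)-\phi(|x_i^*|)-q_i^*(x_i-x_i^*)\right]+\sum_{i\in Z}\left[\phi(|x_i|)-q_i^*x_i\right].\tag{12}$$

Suppose that $\rho(x^*)=1$, and put $x=x^k$ with $k$ large. The terms in $S$ are nonpositive by concavity. The terms in $Z$ with $|q_i^*|<1$ are exponentially small. If $|q_i^*|=1$, then (7) gives $\operatorname{sgn}x_i^k=q_i^*$ and $|x_i^k|^{1/k}\to1$, and the corresponding term is at most $-c|x_i^k|^3$. So $G(x^k)<G(x^*)$, which contradicts Lemma 2.

Hence $\rho(x^*)<1$. For feasible $x$ near $x^*$, we have $\|x-x^*\|\le C\|x_Z\|_1$, and (12) gives

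$$G(x)-G(x^*)\ge(1-\rho(x^*))\|x_Z\|_1-C\|x_Z\|_1^2.$$

So $x^*$ is a strict local minimizer. ∎

## 3. The Algorithm on Fine DOA Grids

We return to the array of Section 2.1, with real or complex amplitudes. For a set $I$ of grid indices, let $h(I)$ be half the largest gap between consecutive points $t_i$, $i\in I$, on the circle.

Let $U$ be a trigonometric polynomial of degree at most $D$, and let $|U|$ be largest at $t_0$. Multiply $U$ by a unimodular constant to make $U(t_0)\ge0$. Bernstein's inequality [18], applied twice to the real part, gives

$$|U(t)|\ge\left(1-\tfrac12D^2|t-t_0|^2\right)\|U\|_\infty.\tag{13}$$

### 3.1. The Local Phase

Let $y=Ax^*$, where $x^*$ consists of $K\le m$ sources at grid points $\omega_j$, with nonzero amplitudes $a_j$. Put $a=\min|a_j|$, and define

$$\kappa=\left(\frac p{p+a^2}\right)^{3/2},\qquad \rho_\infty=\min\{\|Q\|_\infty:Q\in\mathcal T,\ Q(\omega_j)=\psi(a_j)\},$$

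$$\Lambda=\max_{\|c\|_\infty\le1}\ \min\{\|Q\|_\infty:Q\in\mathcal T,\ Q(\omega_j)=c_j\}.$$

These quantities do not involve the grid. Since $\kappa=\max|\psi(a_j)|$, we have $\kappa\le\rho_\infty\le\Lambda\kappa$. In particular, $\rho_\infty<1$ for small $p$, however close the sources are.

**Theorem 3.** *On every grid containing the sources, the following hold.*

*(i) Every regular orbit converging to $x^*$ has the exact factor $\rho(x^*)$, and*

$$\left(1-\tfrac12N^2h(Z)^2\right)\rho_\infty\le\rho(x^*)\le\rho_\infty.\tag{14}$$

*If the left side exceeds one, no regular orbit converges to $x^*$.*

*(ii) For $0<\eta<a/\Lambda$, put*

$$\bar\rho(\eta)=\left(1+\eta^2/p\right)^{3/2}\left[\rho_\infty+\Lambda\kappa\left((1-\Lambda\eta/a)^{-4}-1\right)\right].$$

*If $\bar\rho(\eta)<1$, every orbit from a feasible $x^1$ with $\|x_Z^1\|_1\le\eta$ satisfies*

$$\|x^{k+1}-x^*\|_1\le(1+\Lambda)\,\eta\,\bar\rho(\eta)^k.$$

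*Such an $\eta$ exists whenever $\rho_\infty<1$, and it does not depend on the grid.*

*Proof.* (i) The certificates are the samples of the polynomials in the definition of $\rho_\infty$. This gives the upper bound, and (13) gives the lower bound. The other assertions follow from Theorem 1.

(ii) We adapt the local estimate of [4]. Let $x$ be feasible, with $\|x_Z\|_1\le\eta$. Interpolate the signs of $x_S-x_S^*$ by a polynomial of norm at most $\Lambda$. Its samples are orthogonal to $x-x^*$, so

$$\|x_S-x_S^*\|_1\le\Lambda\|x_Z\|_1.\tag{15}$$

In particular, $w_j=\gamma(x_j)>0$ on $S$.

Choose $Q\in\mathcal T$ of least norm taking the values $x_j^*/w_j$ at the sources. Since $1\le r\gamma'(r)/\gamma(r)\le4$ for $r>0$, (15) gives

$$|x_j^*/w_j-\psi(x_j^*)|\le\kappa\left((1-\Lambda\eta/a)^{-4}-1\right).$$

So $\|Q\|_\infty$ is at most the square bracket in $\bar\rho(\eta)$.

Let $z=T(x)$, and omit the indices with $w_i=0$, where $z_i=0$. Optimality gives $\sum\bar z_i(z_i-x_i^*)/w_i=0$. Hence

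$$\sum_Z\frac{|z_i|^2}{w_i}\le-\operatorname{Re}\sum_S\frac{\overline{x_j^*}\,(z_j-x_j^*)}{w_j}=\operatorname{Re}\sum_Z\overline{Q(t_i)}\,z_i\le\|Q\|_\infty\|z_Z\|_1.$$

By the Cauchy–Schwarz inequality,

$$\|z_Z\|_1\le\|Q\|_\infty\sum_Zw_i\le\bar\rho(\eta)\|x_Z\|_1.$$

Iterate this estimate and use (15). Finally, $\bar\rho(\eta)\to\rho_\infty$ as $\eta\to0$. ∎

**Corollary 1.** *(i) Put $f=N$ for real amplitudes and $f=\lfloor N/2\rfloor$ for complex amplitudes. Suppose that $K=1$, or that $f\ge128$ and the sources are at least $4\pi/f$ apart. Then $\rho_\infty=(p/(p+a^2))^{3/2}$.*

*(ii) In the real model, two sources with amplitudes $a$ and $-a$ at distance $\Delta\le\pi/N$ have*

$$\rho_\infty=\frac{\kappa}{\sin(N\Delta/2)}.$$

*If $\sin(N\Delta/2)>\kappa$, they attract a neighborhood independent of the grid. If $\sin(N\Delta/2)<\kappa$, they are missed from almost every start on every sufficiently fine grid.*

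*Proof.* (i) For $K=1$, use a constant polynomial. Under the separation condition, Candès and Fernandez-Granda [19, Proposition 2.1] show that any unimodular data at the sources are interpolated by a trigonometric polynomial of degree at most $f$ and norm one. Take real parts in the real model, and shift the frequencies in the complex model. Convex combinations then give $\Lambda=1$.

(ii) A translate of $\pm\kappa\sin(Nt)/\sin(N\Delta/2)$ gives the upper bound. Conversely, the Bernstein–Szegő inequality $Q'^2+N^2Q^2\le N^2\|Q\|_\infty^2$ [18] shows that $\arcsin(Q/\|Q\|_\infty)$ is $N$-Lipschitz. So every interpolant satisfies $2\arcsin(\kappa/\|Q\|_\infty)\le N\Delta$. The last two assertions follow from Theorems 2 and 3. ∎

These results show what the fraction function gains over $\ell_1$ reweighting. For the weights $|x_i|$, the proof of Theorem 1 applies to convergent regular orbits with $\psi=\operatorname{sgn}$. Then $\rho_\infty\ge1$, and by (14) the factor at $x^*$ is at least $1-\frac12N^2h(Z)^2$. On grids with gaps $O(1/n)$, each further digit therefore costs at least order $n^2$ iterations asymptotically. For the fraction function with $\rho_\infty<1$, this cost is bounded independently of $n$.

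### 3.2. The Initial Phase

The next theorem shows that the local estimate cannot be made global. It holds for any snapshot and any orbit, regular or not.

**Theorem 4.** *Let $h=h(\{1,\dots,n\})$. Suppose that $\max_iw_i^0\le R\min_iw_i^0$, and put $b=RNh\|x^1\|_1$. Then*

$$\|x^k\|_\infty\le8bk\qquad\text{for }1\le k\le\tfrac15\left(\sqrt p/b\right)^{2/3}.\tag{16}$$

*If $Nh\le1$, then $\|x^1\|_1\le4(RNnh)^{1/2}\|y\|_2$.*

*Consequently, for fixed $N,y,p,R$ and $h=O(1/n)$, all entries are $O(n^{-1/3})$ during the first $cn^{2/3}$ iterations.*

*Proof.* Let $U$ be a trigonometric polynomial of degree at most $D$, where $D\ge1$ and $Dh\le1$. By (13), $|U|\ge\|U\|_\infty/2$ on an arc of length $2/D$. This arc contains at least $1/(2Dh)$ grid points. Hence

$$\max_i|U(t_i)|\le4Dh\sum_i|U(t_i)|.\tag{17}$$

This inequality is trivial when $Dh>1$.

Each step has the form $x_i^{l+1}=w_i^lQ_l(t_i)$ with $Q_l\in\mathcal T$. Therefore

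$$|x_i^k|=|U_k(t_i)|\;w_i^0\prod_{l=1}^{k-1}\left(1+|x_i^l|^2/p\right)^{3/2},\qquad U_k=Q_0\cdots Q_{k-1},$$

and $U_k$ has degree at most $kN$. Put $\Pi_k=\prod_{l=1}^{k-1}(1+\|x^l\|_\infty^2/p)^{3/2}$. By (17),

$$\|x^k\|_\infty\le4kNhR\,\Pi_k\|x^k\|_1.$$

For $l\ge1$, the Cauchy–Schwarz inequality and the minimizing property of $x^{l+1}$ give

$$\|x^{l+1}\|_1^2\le\Big(\sum_iw_i^l\Big)\sum_{w_i^l>0}\frac{|x_i^l|^2}{w_i^l}\le\left(1+\|x^l\|_\infty^2/p\right)^{3/2}\|x^l\|_1^2.$$

Thus $\|x^k\|_1\le\Pi_k^{1/2}\|x^1\|_1$, and so $\|x^k\|_\infty\le4bk\,\Pi_k^{3/2}$.

If $k$ is in the range of (16) and the bound holds for all $l<k$, then

$$\log\Pi_k^{3/2}\le\frac94\sum_{l<k}\frac{64b^2l^2}p\le\frac{48b^2k^3}p\le\frac{48}{125}<\log2.$$

This proves (16) by induction.

Finally, let $Q\in\mathcal T$ have coefficient vector $v$. If $Nh\le1$, the same count of grid points gives

$$\|A^*v\|_2^2\ge\frac{\|Q\|_\infty^2}{8Nh}\ge\frac{\|v\|_2^2}{16Nh}.$$

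So the minimum norm solution $z$ satisfies $\|z\|_2^2\le16Nh\|y\|_2^2$. Then

$$\|x^1\|_1^2\le\Big(\sum_iw_i^0\Big)\sum_i\frac{|z_i|^2}{w_i^0}\le Rn\|z\|_2^2,$$

which is the stated bound. When $h=O(1/n)$, we get $b=O(1/n)$, and the last assertion follows from (16). ∎

## 4. Conclusion

For real data, the fraction function algorithm converges linearly to a strict local minimizer from almost every start, and a Chebyshev problem gives its exact rate. Grid refinement affects its two phases differently. Near on-grid sources with $\rho_\infty<1$, the rate and the basin of attraction have bounds independent of the grid. From comparable initial weights, on grids with gaps $O(1/n)$, it takes at least order $n^{2/3}$ iterations to get there.

Three limits of these results should be noted. The local minimizer in Theorem 2 need not be the true source vector. The almost-everywhere statement is proved only for real amplitudes, although Theorems 1, 3 and 4 also cover complex ones. We have not shown that the exponent $2/3$ is sharp.
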